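# Lifetime of limit-cycle memories in the open quantum Hopfield network with orthogonal patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** The open quantum Hopfield network has a phase in which each stored pattern is represented by a limit cycle. We determine how long a network of $N$ spins remembers such a cycle. We take a fixed number $p\ge4$ of mutually orthogonal patterns obeying a mild balance condition, any temperature $0<T<2/3$, and sufficiently strong driving. Any two memory cycles are joined by a torus of periodic mean-field orbits, so no barrier separates them. We prove that the full Lindblad dynamics, started from a product state in the basin of these tori, is nevertheless trapped at the stored patterns by its own fluctuations. On the time scale $N^{(p+1)/4}$ the probabilities of the patterns obey a $p$-state master equation, whose rate we determine. The lifetime is therefore polynomial, with an exponent that increases with the number of patterns.

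## I. Introduction

An associative memory must recover a stored pattern from an imperfect cue, and it must then hold on to it. In the classical Hopfield neural network (NN) [1,2] one mechanism does both. At low temperature the patterns are free-energy minima, separated by barriers proportional to the number $N$ of spins.

Rotondo, Marcuzzi, Garrahan, Lesanovsky and Müller [3] embedded the thermal dynamics of this model in a Lindblad equation and added a transverse field $\Omega$. At low temperature and strong driving their mean-field equations have limit cycles (LCs), in which the network oscillates between a pattern and its negative. They interpreted this as a retrieval phase, and observed numerically that at most two overlaps survive at long times. The mean-field equations have since been proved exact [4] and the Gaussian fluctuations around them derived [5], in both cases at fixed time as $N\to\infty$. LCs also occur in Potts and higher-order versions of the model [6,7]. Simulations with about ten spins show damped oscillations and jumps between patterns [8].

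How long is an oscillating pattern remembered in a large network? To our knowledge this has not been determined. Here we answer the question for a fixed number $p\ge4$ of orthogonal, nearly balanced patterns, under a stability condition that we prove for $0<T<2/3$ and large $\Omega$. The memory cycles are connected by neutral directions, which diffusion would normally cross in a time of order $N$. The actual lifetime is of order $N^{(p+1)/4}$, and we obtain the complete limiting law of forgetting.

Several ingredients have classical precedents. Continuous families of states connecting binary patterns are known in Hebbian networks of phase oscillators [9,10]. Selection from a degenerate family by fluctuations is known as order by disorder [11], and small-noise motion along a smooth attracting manifold is described in Ref. [12]. Closest to our mechanism is Larsson's study of reversible Langevin dynamics on a singular set of minima [13]. It identifies, through Dirichlet forms and a Bessel-process heuristic, a candidate limit that ends at the most singular points. Transitions between singular wells across a positive barrier are treated in Ref. [14]. We need the slower, barrier-free transitions between the singular points themselves, for an irreversible quantum dynamics. Our proof uses perturbed test functions in the spirit of Ref. [15].

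## II. Methods

### A. Open quantum Hopfield NNs with orthogonal patterns

Let $\xi_i=(\xi_i^1,\dots,\xi_i^p)\in\{\pm1\}^p$ collect the pattern entries at site $i$. The model of Ref. [3] is

$$\dot\rho=\mathcal L\rho=-i\Omega\sum_i[\sigma_i^x,\rho]+\sum_{i,\pm}\Big(L_{i\pm}\rho L_{i\pm}^\dagger-\tfrac12\{L_{i\pm}^\dagger L_{i\pm},\rho\}\Big),\tag{1}$$

$$L_{i\pm}=\Gamma_\pm(\Delta E_i)\,\sigma_i^\pm,\qquad \Gamma_\pm=\sqrt{\frac{1\pm g}{2}},\qquad \Delta E_i=\frac1N\sum_{j\ne i}(\xi_i\cdot\xi_j)\,\sigma_j^z,\tag{2}$$

with $g(z)=\tanh\beta z$ and $\beta=1/T$. As in Refs. [7,8], the sign in $\Gamma_\pm$ is the one that yields the mean-field equations of Ref. [3].

Call the set of sites with $\xi_i=\xi$ the *class* $\xi$, and let $N\pi_\xi$ be its size. We assume

$$\sum_i\xi_i^\mu\xi_i^\nu=N\delta_{\mu\nu},\qquad |\pi_\xi-2^{-p}|\le q:=N^{-1/3}.\tag{O}$$

When $2^p$ divides $N$, all but a vanishing fraction of orthogonal families satisfy the second condition. Indeed, independent uniform patterns violate it with probability $O(e^{-2N^{1/3}})$, while they are exactly balanced, hence orthogonal, with probability at least $(N+1)^{-2^p}$.

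Throughout, $p,\beta,\Omega$ are fixed, and

$$\varepsilon=N^{-1},\qquad \eta=N^{-1/4},\qquad t_N=N^{(p+1)/4}=(\varepsilon\eta^{p-3})^{-1}.$$

We write $\mathbb E$ for the uniform average over $\xi$, and an overline for an average over one period. The symbols $\lesssim$ and $\asymp$ hide constants independent of $N$.

### B. Derivation of the finite-size equations

To read out non-commuting overlaps, we measure every spin with the four effects $E_v=\frac14(1+\frac13v\cdot\sigma)$. Here $v$ runs over a regular tetrahedron centred at the origin, with $|v|=3$, so that $\sum_vvE_v=\sigma$. This measurement is made only at the time of observation.

From the outcomes $v_i$ we form their class averages $X_\xi\in\mathbb R^3$, and then the overlaps and residuals

$$u_\mu=(z_\mu,y_\mu)=\frac1N\sum_i\xi_i^\mu(v_i^z,v_i^y),\qquad n_\xi=X_\xi-\xi\cdot u .$$

The vector $\xi\cdot u=\sum_\mu\xi^\mu u_\mu$ is given zero $x$-component. We use $X=(u,n)$ as redundant coordinates. A function $f(X)$ defines the operator $\hat f=\sum_{(v_i)}f(X)\bigotimes_iE_{v_i}$. Then $\langle f\rangle_t=\operatorname{Tr}[\rho(t)\hat f]$ is an expectation under a genuine probability distribution.

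A *test function* is a smooth $f=f_N$ with $|\partial^jf|\le C_jN^a\eta^{-j}$ for some fixed $a$ and all $j$. Errors smaller than every power of $\varepsilon$ are written $O(\varepsilon^\infty)$.

**Lemma 1.** *For every test function, in operator norm,*

$$\mathcal L^*\hat f=\widehat{\mathsf Af}+O(\varepsilon^\infty),\qquad \mathsf A=A_0+A'+\varepsilon A_1+\varepsilon^2A_2+\cdots,\tag{3}$$

*where the series is truncated according to the accuracy required. For $j\ge1$, $A_j$ is a differential operator of order at most $j+1$, with $A_j1=0$ and coefficients smooth in $X$ and $\pi$. The vector field $A_0$ is*

$$A_0u_\mu=\Lambda u_\mu+e\,\mathbb E[\xi^\mu g(\xi\cdot z)],\qquad A_0n_\xi=\Lambda n_\xi+e\,g_\xi^\perp,\qquad \Lambda=\begin{pmatrix}-1&2\Omega\\-2\Omega&-\frac12\end{pmatrix}.\tag{4}$$

*Here $e$ is the unit vector along $z$, $\Lambda$ acts as $-\frac12$ on the $x$-component, and $g^\perp_\xi$ is the part of degree at least three in the multilinear expansion of $g(\xi\cdot z)$ in $\xi$. The vector field $A'$ obeys*

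$$|A'X|\lesssim q\sqrt{S_3},\qquad |A'u_\mu|\lesssim q\sqrt{S_3|_{u_\mu=0}},\tag{5}$$

*where $S_k$ is the $k$-th elementary symmetric polynomial in $|u_1|^2,\dots,|u_p|^2$.*

*Proof.* Any matrix $b_0+b\cdot\sigma$ equals $\sum_v(b_0+b\cdot v)E_v$. Call $b_0+b\cdot v$ its symbol. Symbols multiply under tensor products, and their supremum bounds the operator norm.

The generator $\mathcal L^*$ is a sum over $i$ of maps $O\mapsto G_1(\Delta E_i)\mathcal M_i(O)G_2(\Delta E_i)$, where $\mathcal M_i$ acts at site $i$ and $G_{1,2}\in\{1,\Gamma_\pm,\Gamma_\pm^2\}$. Cut off $f$ and $\Gamma_\pm$ outside large compact sets and write them as Fourier integrals. It remains to expand

$$e^{il\Delta E_i}\,\mathcal M_i\big(\widehat{e^{ik\cdot X}}\big)\,e^{il'\Delta E_i}.$$

The Fourier transforms decay rapidly beyond $N^{1/4}$, so we may restrict to $|(k,l,l')|\le N^{1/3}$.

This operator is a tensor product. At a site $j\ne i$, the logarithm of its symbol is a convergent series in $\varepsilon(k,l,l')$, and it is exactly linear when $l=l'=0$. The term of degree $m\ge2$ therefore has degree at most $m-1$ in $k$. After summation over $j$ it carries a factor $\varepsilon^{m-1}$. Such sums are functions of $X$, because the four outcome frequencies in a class are affine in $X_\xi$. The full symbol is thus

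$$e^{ik\cdot X+i(l+l')\xi_i\cdot z}\sum_{m\ge0}\varepsilon^mR_m ,$$

where the polynomial $R_m$ has degree at most $m$ in $k$ and at most $2m$ in $(k,l,l')$. Truncation at order $m$ leaves an error $O(N^{-m/3})$.

Summing over $i$ and inverting the transforms gives $\sum_m\varepsilon^{m-1}B_m$, with $B_m$ of order at most $m$. At $k=0$ the symbol depends on $l,l'$ only through $l+l'$, so the jump and anticommutator terms cancel order by order. Hence $B_m1=0$, $B_0=0$, and $B_1$ is an analytic vector field.

We identify $B_1$ by taking product-state expectations of the equations of motion [3,4]

$$\mathcal L^*\sigma_i^z=2\Omega\sigma_i^y-\sigma_i^z+g(\Delta E_i),\quad \mathcal L^*\sigma_i^y=-2\Omega\sigma_i^z-\tfrac12\sigma_i^y+O(\varepsilon),\quad \mathcal L^*\sigma_i^x=-\tfrac12\sigma_i^x+O(\varepsilon).$$

The errors here are sums of $O(N)$ double commutators of size $\varepsilon^2$. The result is Eq. (4) plus the correction

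$$A'u_\mu=e\sum_\xi(\pi_\xi-2^{-p})\xi^\mu g(\xi\cdot z),\qquad A'n_\xi=-\xi\cdot A'u .$$

The coefficient of $\prod_{\lambda\in I}\xi^\lambda$ in $g(\xi\cdot z)$ vanishes for even $|I|$, and it is $O(\prod_{\lambda\in I}|z_\lambda|)$ by parity. By orthogonality, only sets with $|I\setminus\{\mu\}|\ge3$ contribute to $A'u_\mu$. This proves (5). ∎

The last argument also gives $g_\xi^\perp=O(\sqrt{S_3})$. For uniform $\pi$, the expansion is invariant under permutations and sign changes of the patterns.

## III. Results

### A. Mean-field solution

For one pattern, Eq. (4) reduces to the planar system

$$\dot u=F(u):=\Lambda u+g(z)e .\tag{6}$$

For $3/2<\beta<1+8\Omega^2$, Liénard's theorem gives a unique LC $\gamma$, which attracts every $u\neq0$ [3]. Let $\tau$ be its period and put $\ell=\tau/4$. Since $F$ is odd, $\gamma(t+\tau/2)=-\gamma(t)$. The *memory cycle* $\mathcal C_\mu$ has $u_\mu=\gamma(t)$ and all other variables zero.

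Conditioning on $\xi^\nu=\pm\xi^1$ in Eq. (4) gives the exact identity

$$A_0(u_1\pm u_\nu)=F(u_1\pm u_\nu)+e\Big[\mathbb E\,g\Big(z_1\pm z_\nu+\sum_{\lambda\ne1,\nu}\xi^\lambda z_\lambda\Big)-g(z_1\pm z_\nu)\Big].\tag{7}$$

If only two overlaps are nonzero, their sum and difference therefore evolve independently. This yields an invariant torus $\mathcal T_{12}$, filled by the periodic orbits

$$u_1\pm u_2=\gamma(\theta\pm r),\qquad u_\lambda=0\ \ (\lambda\ge3),\qquad n=0,\qquad \dot\theta=1,\quad |r|\le\ell .\tag{8}$$

The orbit $r=0$ is $\mathcal C_1$, and the orbit $|r|=\ell$ is $\mathcal C_2$. In particular, no memory cycle is asymptotically stable. Let $\mathcal A$ be the union of all the tori $\mathcal T_{\mu\nu}$.

A small third overlap along the orbit (8) obeys

$$\dot u_\lambda=M(\theta,r)u_\lambda,\qquad M=\Lambda+\tfrac12\big[g'(\gamma^z(\theta+r))+g'(\gamma^z(\theta-r))\big]ee^{\mathsf T}.\tag{9}$$

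At $r=0$ this is the variational equation of $\gamma$, which has a zero Floquet exponent. Our stability condition does not involve $p$:

**(H)** $3/2<\beta<1+8\Omega^2$ and $\gamma$ is hyperbolic. Both Floquet exponents of (9) have negative real part for $0<r<\ell$. The exponent that vanishes at $r=0$ equals $-cr^2+o(r^2)$ with $c>0$.

**Proposition.** *For every $0<T<2/3$, condition* (H) *holds for all sufficiently large $\Omega$.*

This proposition and the theorem below are proved in the supplementary material (SM).

### B. Lifetime of the memories

Let $\Theta$ be the asymptotic phase of (6), so that $F\cdot\nabla\Theta=1$ and $\Theta(\gamma(\theta))=\theta$. Writing $\Theta_z,\Theta_y$ for its partial derivatives, define the average along $\gamma$

$$D=\overline{(1-zg(z))\,\Theta_z^2-y\,g(z)\,\Theta_z\Theta_y+\tfrac12\Theta_y^2},\tag{10}$$

which is positive (SM 4). For $x=(x_2,\dots,x_p)$ put

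$$U(x)=\tfrac12\sum_{\nu<\lambda}x_\nu^2x_\lambda^2,\qquad Z=\int_{\mathbb R^{p-1}}e^{-cU/D}dx .\tag{11}$$

At fixed $x_2$, integrating over the other variables gives $O(|x_2|^{2-p})$. By symmetry, $Z<\infty$ for $p\ge4$.

We also need the scale function $G$ of the effective diffusion along a torus, defined in Eq. (26). It increases on $[0,\ell]$, with $G(0)=0$ and $G'(r)\sim r^{p-2}$ as $r\to0$.

Fix a sufficiently small $\delta_0>0$. Let $P_\mu(t)$ be the probability that the overlaps measured at time $t$ lie within $\delta_0$ of $\mathcal C_\mu$.

**Theorem.** *Let $p\ge4$, and assume* (O) *and* (H). *Take product initial states whose class-averaged Bloch vectors converge, and suppose that the mean-field trajectory from their limit is attracted to $\mathcal A$. This trajectory then approaches a single orbit. Number the patterns so that it is an orbit* (8) *with $|r|=r_*$, and set*

$$P_2^0=G(r_*)/G(\ell),\qquad P_1^0=1-P_2^0,\qquad P_\mu^0=0\ \ (\mu\ge3).$$

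*Then, for every $s>0$,*

$$\lim_{N\to\infty}P_\mu\big(sN^{(p+1)/4}\big)=\frac1p+\Big(P_\mu^0-\frac1p\Big)e^{-p\kappa s},\tag{12}$$

$$\kappa=\frac{2D}{G(\ell)\,Z}\Big(\frac{2\pi D}{c}\Big)^{(p-2)/2}>0 .\tag{13}$$

The limits (12) sum to one, so the network is found on a pure memory cycle with probability tending to one. They solve the master equation with jump rate $\kappa$ between any two patterns.

A standard cue is pattern 1 with each bit flipped independently with a fixed probability below $1/2$. In the limit it has $u_1\ne0$ and all other overlaps zero, so $r_*=0$ and $P_1^0=1$.

The result can also be stated without the measurement. For $s_\mu^z=N^{-1}\sum_i\xi_i^\mu\sigma_i^z$ we have $(s_\mu^z)^2=\widehat{z_\mu^2}+O(\varepsilon)$. By Lemma 1, the distribution follows the mean-field flow over bounded times. Hence

$$\frac1\tau\int_0^\tau\operatorname{Tr}\big[\rho(st_N+t)(s_\mu^z)^2\big]dt\ \longrightarrow\ \overline{(\gamma^z)^2}\,\Big[\frac1p+\Big(P_\mu^0-\frac1p\Big)e^{-p\kappa s}\Big].\tag{14}$$

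The exponent has a simple heuristic explanation. Near $\mathcal C_1$, the $p-1$ phase lags behave like a particle in the potential $cU$ at temperature $D/N$. The valleys of $U$ are the coordinate axes, one for each torus. Their crossing has width $N^{-1/4}$ and volume $N^{-(p-1)/4}$. Far from it, a valley has cross-section $N^{-(p-2)/2}$, hence relative weight $N^{-(p-3)/4}$. Dividing the diffusion time $N$ by this weight gives $N^{(p+1)/4}$.

## IV. Discussion

Under (H), the set $\mathcal A$ is asymptotically stable (SM 2). This agrees with the observation in Ref. [3] that at most two overlaps survive. A small second overlap, however, need not die out in mean field. By Eq. (7), for a cue close to pattern 1 in the span of two patterns, it persists unless $u_1+u_2$ and $u_1-u_2$ have the same asymptotic phase. Fluctuations complete the retrieval, with an error probability of order $r_*^{p-1}$.

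The hypotheses have distinct roles. Orthogonality keeps the tori invariant at finite $N$ and gives the bound (5). Independent random patterns have mutual overlaps of order $N^{-1/2}$, and the theorem does not apply to them. The restriction $p\ge4$ makes the crossing carry almost all the weight. For $p=3$ the integral $Z$ diverges logarithmically, which suggests a lifetime $N\log N$; we do not prove this. Finally, we have verified (H) only at strong driving, and we make no claim about attractors other than $\mathcal A$.

## V. Conclusions

For $p\ge4$ orthogonal, nearly balanced patterns and strong driving, the LC phase retains a pattern for a time of order $N^{(p+1)/4}$ and forgets it according to Eq. (12). The memory is protected by the narrowness of the paths leading away from it. Each additional pattern narrows those paths in one more direction and raises the exponent by $1/4$. It remains open whether (H) holds throughout the Liénard region, and whether $-p\kappa/t_N$ is asymptotically an eigenvalue of $\mathcal L$.

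## Supplementary material

### 1. Stability at strong driving

Rescale time by $2\Omega$ and put $\delta=1/(2\Omega)$. Equation (6) becomes a rotation perturbed at order $\delta$. Averaging over $z=A\cos t$ gives no first-order frequency shift, and

$$\dot A=\delta\big[\,\overline{g(A\cos t)\cos t}-\tfrac34A\,\big].$$

The ratio $\overline{g(A\cos t)\cos t}/A$ has negative derivative and falls from $\beta/2$ to $0$. For $\beta>3/2$ there is thus a unique positive zero $A$, and it is simple. By the averaging theorem [16], $\gamma$ depends smoothly on $\delta$, tends to this circle, and has rescaled period $2\pi+O(\delta^2)$.

Put $g_0=\overline{g'(A\cos t)}$ and $g_2=\overline{g'(A\cos t)\cos2t}$. Integration by parts turns the amplitude condition into $g_0-g_2=3/2$. Also $g_2<0$, because $g'(A\cos t)$ is a strictly decreasing function of $\cos2t$.

With $\varphi=2\pi r/\tau$, the monodromy of (9) is $1+2\pi\delta\,\mathsf B(\delta,\varphi)$, where $\mathsf B$ is smooth and even in $\varphi$. The averaged matrix $\mathsf B(0,\varphi)$ has eigenvalues $-\frac34+\frac12(g_0\pm g_2\cos2\varphi)$, that is,

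$$g_2\cos^2\varphi\qquad\text{and}\qquad g_2\sin^2\varphi .$$

For small $\delta$ this gives hyperbolicity of $\gamma$, and stability on compact subsets of $0<\varphi<\pi/2$. Near $\varphi=0$ the small eigenvalue is simple and even in $\varphi$, and it vanishes at $\varphi=0$ for every $\delta$. It therefore equals $\varphi^2[g_2+O(\delta+\varphi^2)]$. Exchanging the two patterns handles $\varphi$ near $\pi/2$. This proves the Proposition. ∎

From now on we assume (O) and (H).

### 2. Lyapunov functions

Near a hyperbolic attracting planar cycle there are smooth phase–amplitude coordinates $(\Theta,\mathcal R)$, with $\mathcal R=0$ on $\gamma$ and $F\cdot\nabla\mathcal R=-\alpha\mathcal R$ for some $\alpha>0$ [17]. Put

$$\Pi(u)=\tfrac12\Theta_z(u)g''(z),\qquad \Pi_r(\theta)=\tfrac12\big[\Pi(\gamma(\theta+r))-\Pi(\gamma(\theta-r))\big].$$

Near $\mathcal T_{12}$, define $\theta\pm r=\Theta(u_1\pm u_2)$, $w_\pm=\mathcal R(u_1\pm u_2)$ and $u_\perp=(u_3,\dots,u_p)$. Taylor expansion of (4) and (7) gives

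$$A_0r=\Pi_r\sum_{\lambda\ge3}z_\lambda^2+O(\mathfrak e|u_\perp|^2),\qquad A_0\theta=1+O(|u_\perp|^2),\qquad A_0u_\lambda=Mu_\lambda+O(\mathfrak e|u_\perp|),\tag{15}$$

where $\mathfrak e=|w_+|+|w_-|+|u_\perp|^2$.

**Lemma 2.** *On a neighbourhood $\mathcal U$ of $\mathcal A$ there are smooth functions $V,W\ge0$, whose sum vanishes exactly on $\mathcal A$, such that $W$ is a sum of squares of smooth functions and*

$$V\asymp S_3\lesssim S_2^2,\qquad A_0V\le-c_0S_2V,\qquad A_0W\le-c_0W+CV,\tag{16}$$

$$|\partial V|^2\lesssim S_2V,\qquad|\partial^2V|\lesssim S_2,\qquad|\partial^3V|^2\lesssim S_2 ,\tag{17}$$

*for some $c_0>0$.*

*Proof.* Near $\mathcal C_1$ put $\theta_1=\Theta(u_1)$ and, for $\nu\ge2$,

$$\phi_\nu=\tfrac12[\Theta(u_1+u_\nu)-\Theta(u_1-u_\nu)],\qquad w_\nu=\tfrac12[\mathcal R(u_1+u_\nu)-\mathcal R(u_1-u_\nu)].$$

These are odd local coordinates for $u_\nu$, and $\phi_2=r$. With $\zeta=|\mathcal R(u_1)|+S_2$ we have $u_\nu=\dot\gamma(\theta_1)\phi_\nu+O(|w_\nu|+\zeta|u_\nu|)$. Let $\sum'$ run over $\lambda\ne1,\nu$. Equation (7) and oddness in $u_\nu$ give

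$$A_0\phi_\nu=(\nabla\Pi(u_1)\cdot u_\nu){\sum}'z_\lambda^2+O\Big(S_2|u_\nu|{\sum}'|u_\lambda|^2\Big),\qquad A_0w_\nu=-\alpha w_\nu+O\Big(|u_\nu|{\sum}'|u_\lambda|^2\Big).$$

Let $c(\theta)=-(\dot\gamma^z)^2\,\partial_\theta\Pi(\gamma(\theta))$, with mean $\bar c$, and choose a periodic $\psi$ with $\psi'=c(\theta)-\bar c$. Define

$$\tilde\phi_\nu=\phi_\nu\Big(1+\psi(\theta_1){\sum}'\phi_\lambda^2\Big),\qquad I_\nu=\tilde\phi_\nu^2+w_\nu^2\asymp|u_\nu|^2,\qquad J_\nu={\sum}'I_\lambda .$$

Since $A_0\theta_1=1+O(S_2)$, we obtain

$$A_0\tilde\phi_\nu=-\bar c\,\tilde\phi_\nu{\sum}'\tilde\phi_\lambda^2+O\Big(|w_\nu|J_\nu+|u_\nu|{\sum}'|w_\lambda||u_\lambda|+\zeta|u_\nu|J_\nu\Big).\tag{18}$$

On the orbit (8) we have $w_2=0$ and $\zeta=O(r^2)$. Linearising there gives the slow Floquet exponent $-\bar cr^2+O(r^4)$. Hence $\bar c=c>0$.

For small $\zeta$, Young's inequality now gives

$$A_0I_\nu\le-\alpha w_\nu^2-cI_\nu J_\nu+CI_\nu{\sum}'w_\lambda^2 .$$

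Take $V=\sum_{\nu<\lambda}I_\nu I_\lambda$, so that $A_0V=\sum_\nu J_\nu A_0I_\nu$. The positive terms total at most $CS_2\sum_\lambda w_\lambda^2J_\lambda$, and the terms containing $\alpha$ absorb them. Therefore

$$A_0V\le-c\sum_{\nu<\lambda}I_\nu I_\lambda(J_\nu+J_\lambda)\le-cV\sum_\nu I_\nu .$$

Near the rest of $\mathcal T_{12}$, take $V=\sum_{\lambda\ge3}Q[u_\lambda,u_\lambda]$. Here $Q(\theta,r)>0$ is the periodic solution of $\partial_\theta Q+M^{\mathsf T}Q+QM=-1$, which exists by (H). Join the two definitions with a partition of unity in $r$. By (15), this adds only $O(|u_\perp|^4)$ to $A_0V$, which is negligible if $\mathcal U$ is thin.

The bounds (17) hold because $V$ is a quadratic form with smooth coefficients: in the tensors $u_\nu\otimes u_\lambda$ near $\mathcal C_1$, and in $u_\perp$ along the rest of the torus.

Finally, take $W=\sum_\xi\big(\mathcal R(\xi\cdot u)^2+|n_\xi|^2\big)$. Its bound follows from $A_0(\xi\cdot u)=F(\xi\cdot u)-eg_\xi^\perp$, from $g^\perp_\xi=O(\sqrt V)$, and from $\Lambda+\Lambda^{\mathsf T}\le-1$. The conditions $V=W=0$ describe exactly the tori. ∎

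We record three consequences.

First, averaging $\mathcal R(\xi\cdot u)$ over the remaining signs gives

$$w_\nu^2\lesssim W+V,\qquad |w_\pm|\lesssim\sqrt W+|u_\perp|^2 .\tag{19}$$

Second, $A_0(V+W^2)\le-c_1(V^{3/2}+W^2)$ near $\mathcal A$, so $\mathcal A$ is asymptotically stable.

Third, call $\chi$ a *graph function* if it is smooth, constant near each memory cycle, and a function of $r$ near the rest of each torus. By (15) and (16), $\pm\chi+CV$ is non-increasing near $\mathcal A$ for large $C$. Graph functions separate the orbits, so every trajectory attracted to $\mathcal A$ approaches a single orbit.

### 3. Concentration near the tori

*Confinement.* Suppose a smooth function $\Psi_t$ satisfies $(\partial_t+A_0)\Psi_t\le-c_1<0$ on the shell $\delta/2\le\Psi_t\le2\delta$. Consider the test function

$$f=\big(1+e^{-N^{1/5}(\Psi_t-\delta)}\big)^{-1}.$$

Every derivative of the logistic function is bounded by a multiple of the first. Thus $(\partial_t+\mathsf A)f\le0$ on the shell for large $N$, and it is $O(\varepsilon^\infty)$ elsewhere.

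Initially $X$ is concentrated at its limit, by Hoeffding's inequality. Apply the observation first to $\Psi_t=e^{-Ct}|X-X(t)|^2$, where $X(t)$ is the mean-field trajectory, and then to $\Psi=V+W^2$. It follows that the distribution is concentrated at $X(t)$ at every fixed time. Moreover, any prescribed neighbourhood of $\mathcal A$ has probability $1-O(\varepsilon^\infty)$ from some fixed time $t_1$ until any polynomial time. We may therefore use test functions defined only near $\mathcal A$.

*Moments.* Put $\bar V=V+\varepsilon$, $\bar W=W+\varepsilon$ and $\bar\omega^2=S_2+\sqrt\varepsilon$. By (5), (16) and (17),

$$(A_0+A')V\le-\tfrac12c_0S_2V+Cq^2V .\tag{20}$$

Here $q^2=o(\bar\omega^2)$, and $S_2\asymp\bar\omega^2$ whenever $V\ge\varepsilon$. By (17), each derivative of $\bar V^k$ costs at most a factor $\bar\omega/\sqrt{\bar V}$. So the terms $\varepsilon^jA_j$ contribute $O(\varepsilon\bar\omega^2\bar V^{k-1})$. Each derivative of $\bar W^k$ costs at most $\bar W^{-1/2}$. Young's inequality gives

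$$\mathsf A\bar V^k\le\bar\omega^2(-c_1k\bar V^k+C_k\varepsilon^k),\qquad \mathsf A\bar W^k\le-c_1\bar W^k+C_k\bar V^k,\tag{21}$$

with $c_1>0$ independent of $k$. Since $\bar\omega^2\ge\sqrt\varepsilon$, Gronwall's lemma yields, at all polynomial times $t\ge t_0:=N^{3/5}$,

$$\langle Y^k\rangle_t\le C_k\varepsilon^{-1/2},\qquad Y:=1+(V+W)/\varepsilon .\tag{22}$$

As $k$ is arbitrary, the *tube* $\{Y\le N^{1/100}\}$ has probability $1-O(\varepsilon^\infty)$. After time $t_0$, pointwise estimates are needed only on the tube.

For a graph function, (5), (15) and (20) give $\mathsf A(\pm\chi+CV)\le C'\varepsilon^{2/3}$. Integrate from $t_1$ to $t_0$, let $N\to\infty$, and then let $t_1\to\infty$. Since $\varepsilon^{2/3}t_0\to0$, the distribution at time $t_0$ is still concentrated near the orbit specified in the theorem.

*Weighted moments.* Define $\omega^4=\varepsilon+|\phi|^4$ near each memory cycle, smoothly flattened to a positive constant away from the cycles. For fixed $s>0$, put

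$$\mathsf M(f)=\frac1{t_N}\int_{t_0}^{st_N}\langle f\rangle_t\,dt .$$

**Lemma 3.** *For all $m,k\ge0$, we have $\mathsf M(\omega^mY^k)\lesssim\mathsf M(\omega^m)+\eta^{p-3}$.*

*Proof.* On the tube, (19) gives $\omega\asymp\bar\omega$. We have $A_0|\phi|^2=O(V)$, and hence $|(A_0+A')\log\omega|\lesssim\sqrt V$. This is both $O(\omega^2)$ and $o(1)$. Each derivative of a power of $\omega$ costs $1/\omega$, which is bounded by both derivative costs used for (21). For $k$ large in terms of $m$, the same calculation therefore gives

$$\mathsf A(\omega^{m-2}\bar V^k)\le\omega^m(-\bar V^k+C\varepsilon^k),\qquad \mathsf A(\omega^m\bar W^k)\le\omega^m(-\tfrac12c_1\bar W^k+C\bar V^k).$$

Apply $\mathsf M$ and discard the nonnegative boundary terms at time $st_N$. By (22) and $\omega^{-2}\le\varepsilon^{-1/2}$, those at time $t_0$ are $O(\varepsilon^{k-1}/t_N)=O(\varepsilon^k\eta^{p-3})$. Smaller $k$ follow because $Y\ge1$. ∎

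### 4. Diffusion along a torus

Write the second-order part of $A_1$ as $\sum a_{ij}\partial_i\partial_j$, and put $a(f,f')=\nabla f\cdot a\nabla f'$. The limiting coefficients below are computed for uniform $\pi$.

*The diffusion constant.* We claim that on every orbit (8)

$$\overline{a(r,r)}=D>0 .\tag{23}$$

Let $f$ be linear, with $\hat f=\varepsilon\sum_ik_i\cdot\sigma_i$. For a fixed smooth function $f_1$,

$$\tfrac12\{\hat f,\hat f_1\}=\widehat{ff_1}-\varepsilon\,\widehat{\Sigma(f,f_1)}+O(\varepsilon^2),$$

where $\Sigma$ is a smooth symmetric form in the gradients. For linear $f_1$ with coefficients $k_i'$, direct multiplication gives $\Sigma=\varepsilon\sum_i[(k_i\cdot v_i)(k_i'\cdot v_i)-k_i\cdot k_i']$. The general case follows because $f_1$ is affine in each single $v_i$ up to $O(\varepsilon^2)$.

Insert this formula and (3) into the identity

$$\mathcal L^*(\hat f^2)-\{\hat f,\mathcal L^*\hat f\}=\sum_{i,\pm}[L_{i\pm},\hat f]^\dagger[L_{i\pm},\hat f].$$

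Take $k_i^x=0$, and evaluate in a product state with Bloch vectors $(0,y_\xi,z_\xi)$. To leading order, the commutators $[\Gamma_\pm(\Delta E_i),\hat f]$ are proportional to class averages of $\sigma^x$, so they drop out. The single-site commutators give

$$2a(f,f)-A_0\Sigma(f,f)+2\Sigma(f,A_0f)=\mathbb E\big[2(1-z_\xi g)k_z^2-2y_\xi g\,k_zk_y+k_y^2\big],\tag{24}$$

with $g=g(\xi\cdot z)$. Second derivatives of $f$ cancel on the left, so (24) also holds for nonlinear functions of $u$.

The unit disc is forward invariant under (6), so it contains $\gamma$, and the points of the torus are such product states. Take $f=r$. Then $k=\pm\xi^1\nabla\Theta(\gamma(\theta\pm r))$ on the classes with $\xi^2=\pm\xi^1$. By (15), $\nabla(A_0r)=0$ on the torus, and the term $A_0\Sigma(r,r)$ averages to zero over a period. This gives the equality in (23). The form in (24) is positive definite, because $y^2\le2(1-|z|)$ and $|g|<1$. Hence $D>0$.

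*The drift.* For $0<r<\ell$, let $K(\theta,r)$ be the periodic symmetric solution of

$$\partial_\theta K+M^{\mathsf T}K+KM=-\Pi_r\,ee^{\mathsf T}.\tag{25}$$

For small $r$, choose smooth periodic Floquet vectors $e_0,e_1$ of (9), with $e_0=\dot\gamma$ at $r=0$. Their exponents are $\lambda_0=-cr^2+O(r^4)$ and $\lambda_1=-\alpha+o(1)$. In this basis

$$K[e_i,e_j]=\frac{1}{1-e^{(\lambda_i+\lambda_j)\tau}}\int_0^\tau(\Pi_re_i^ze_j^z)(\theta+t)\,e^{(\lambda_i+\lambda_j)t}dt .$$

Only $K[e_0,e_0]$ is singular. Its integral is $-c\tau r+O(r^2)$, because $\bar c=c$, and its denominator is $2c\tau r^2+O(r^4)$. Thus $rK$ is smooth up to $r=0$, where it equals $-\frac12\nabla\Theta\otimes\nabla\Theta$.

On the torus, define

$$\alpha_2=a(r,r),\qquad \alpha_1=A_1\Big(r+\sum_{\lambda\ge3}K[u_\lambda,u_\lambda]\Big),\qquad B(r)=\overline{\alpha_1}.$$

Then $r\alpha_1$ is smooth up to $r=0$, where it equals $-\sum_{\lambda\ge3}a(\phi_\lambda,\phi_\lambda)$. By symmetry and (23), $rB(r)\to-(p-2)D$. Exchanging the two patterns gives $B(\ell-r)=-B(r)$. We can now define $G$ and the effective generator $\mathcal D$ by

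$$\frac{G''}{G'}=-\frac BD,\quad G(0)=0,\quad G'(r)\sim r^{p-2};\qquad \mathcal Dh=Dh''+Bh'=DG'\,(h'/G')'.\tag{26}$$

The function $G'$ is symmetric about $\ell/2$.

*Test functions.* Put $d=\min(r,\ell-r)$. A *profile of type $(m,b)$*, with $m,b\ge1$, assigns a smooth, uniformly bounded function $h$ on $[0,\ell]$ to each pair of patterns. We require $|h^{(j)}|\le C_jd^{m-j}$ for $j\ge1$. Within distance $b\eta$ of an end representing $\mathcal C_\mu$, we require $h$ to equal a constant $h_\mu$ that depends only on $\mu$.

Near $\mathcal C_1$, let $\chi_{12}$ be a smooth cutoff in the ratio $\sum_{\lambda\ge3}\phi_\lambda^2/\phi_2^2$, equal to $1$ below $1/8$ and to $0$ above $1/4$. Define it likewise near $\mathcal C_2$, and as $1$ along the rest of $\mathcal T_{12}$. Cutoffs of different pairs are never simultaneously nonzero. Wherever none equals $1$, we have $V\gtrsim|\phi|^4$.

**Lemma 4.** *For every profile of type $(m,b)$ there is a test function $f_h$ such that, on the tube,*

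$$\mathsf Af_h=\varepsilon\sum_{\mu<\nu}\chi_{\mu\nu}\,\mathcal Dh(|r|)+O\big(\varepsilon\eta\,\omega^{m-3}Y^{k_0}\mathbf 1_{\omega\ge b\eta}\big).\tag{27}$$

*Here $k_0$ and the implied constant do not depend on $b$. Uniformly on the tube, $f_h$ differs by $o(1)$ from the value of the profile at the nearest point of $\mathcal A$.*

*Proof.* Let $\psi_1,\psi_2$ be periodic with mean zero, with $\partial_\theta\psi_1=B-\alpha_1$ and $\partial_\theta\psi_2=D-\alpha_2$. For $r>0$ set

$$f_{12}=h(r)+h'(r)\sum_{\lambda\ge3}K[u_\lambda,u_\lambda]+\varepsilon(\psi_1h'+\psi_2h''),$$

and extend it evenly in $u_2$. Near $\mathcal C_1$ put $f_h=h_1+\sum_\nu\chi_{1\nu}(f_{1\nu}-h_1)$, and similarly near the other cycles. Elsewhere put $f_h=f_{\mu\nu}$.

By symmetry, it suffices to work in the support of $\chi_{12}$ with $b\eta\le r\le\ell/2$. There $\omega\asymp r$, $|u_\perp|\lesssim r$ and $V\asymp r^2|u_\perp|^2$. Consequently $|\partial^j(f_{12}-h_1)|\lesssim r^{m-j}$.

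We suppress fixed powers of $Y$ from here on. Using (19),

$$|u_\perp|^2\lesssim\varepsilon/r^2\le\eta^2,\qquad \mathfrak e+|n|\lesssim\eta^2,\qquad q\le\eta .$$

In particular $f_{12}-h=O(\eta^4r^{m-4})$. The cutoff differs from $1$ only where $r\lesssim\eta$. These two facts prove the last assertion of the lemma.

By (5) and (15), the field $A=A_0+A'$ satisfies

$$Ar=\Pi_r\sum z_\lambda^2+O(\eta|u_\perp|^2),\qquad A\theta=1+O(\eta r),\qquad Au_\lambda=Mu_\lambda+O(\eta r|u_\perp|).$$

We use these with $\Pi_r=O(r)$ and $|\partial_r^jK|\lesssim r^{-1-j}$. There are five kinds of terms.

1. When $A$ acts on the first two terms of $f_{12}$, the leading contributions cancel by (25). The remainder is $O(\eta r^{m-1}|u_\perp|^2)=O(\varepsilon\eta r^{m-3})$.
2. When $\varepsilon A_1$ acts on them, it gives $\varepsilon(\alpha_2h''+\alpha_1h')$. Replacing its coefficients by their values on the torus at uniform $\pi$ costs $O(\varepsilon\eta r^{m-2})$. Terms that retain a factor $u_\perp$ cost $O(\varepsilon r^{m-3}|u_\perp|)$.
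3. When $A$ acts on the last term, it replaces $\alpha_1,\alpha_2$ by $B,D$, with error $O(\varepsilon\eta r^{m-1})$.
4. The higher operators $\varepsilon^jA_j$, and $\varepsilon A_1$ acting on the last term, give $O(\varepsilon^2r^{m-4})$.
5. We have $A\chi_{12}=O(r^2)$ and $|\partial^j\chi_{12}|\lesssim r^{-j}$. Derivatives of the cutoff thus contribute $O(r^{m+2})$. They occur only where $r\lesssim\eta$.

Every error is $O(\varepsilon\eta r^{m-3})$, which proves (27). ∎

### 5. Proof of the theorem

Let $\vartheta$ be smooth and non-decreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Write $\vartheta_b=\vartheta(d/b\eta)$.

**Step 1: the network spends its time near the crossings.** Put $\bar p=p-7/2>0$. On every torus take

$$h(0)=0,\qquad h'=G'\vartheta_b\,\big[r^{-1/2}-(\ell-r)^{-1/2}\big].$$

By antisymmetry $h(\ell)=0$, so this is a profile of type $(\bar p+2,b)$. By (26), $\mathcal Dh\le-c_1d^{\bar p}$ for $d\ge2b\eta$, and $\mathcal Dh\le C(b\eta)^{\bar p}$ everywhere. If $\omega\ge Cb\eta$ and no cutoff equals $1$, then $Y\gtrsim b^4$. Lemma 4 therefore gives, on the whole tube,

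$$\varepsilon^{-1}\mathsf Af_h\le-c_2\,\omega^{\bar p}+C(b\eta)^{\bar p}+Cb^{-1}\omega^{\bar p}Y^{k_0}.$$

Since $f_h$ is bounded on the tube, $\mathsf M(\varepsilon^{-1}\mathsf Af_h)=O(\eta^{p-3})$. For one large fixed $b$, Lemma 3 lets the first term on the right absorb the last. We conclude that

$$\mathsf M(\omega^{\bar p}Y^k)\lesssim\eta^{\bar p}\qquad\text{for every }k.\tag{28}$$

For profiles of type $(p-1,b)$, the error in (27), integrated over time, is consequently at most

$$Ct_N\,\varepsilon\eta\,(b\eta)^{-1/2}\,\mathsf M(\omega^{\bar p}Y^{k_0})\lesssim b^{-1/2}.\tag{29}$$

**Step 2: the same holds at each time $st_N$.** On every torus take $h(0)=0$ and $h'=G'\vartheta_b\,(\ell-2r)$. This profile has type $(p-1,b)$, and $\mathcal Dh\le C(b\eta)^{p-3}$. Hence, for $t_0\le t'\le st_N$,

$$\langle f_h\rangle_{st_N}\le\langle f_h\rangle_{t'}+C_b\,(s-t'/t_N)+Cb^{-1/2}+o(1).$$

Given a small $\delta>0$, Eq. (28) provides $t'\in[(s-\delta)t_N,st_N]$ with $\langle f_h\rangle_{t'}\to0$. Let $N\to\infty$, then $\delta\to0$, then $b\to\infty$. The limiting profile is independent of $b$ and positive except at the ends. It follows that the distribution at time $st_N$ concentrates on $\bigcup_\mu\mathcal C_\mu$.

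**Step 3: the distribution at a crossing.** Restrict $\mathsf M$ to a neighbourhood of $\mathcal C_1$, and consider its image under $x=\tilde\phi/\eta$. By (28) these measures are tight.

On $\mathcal C_1$, symmetry gives $a(\phi_\nu,\phi_\lambda)=\alpha_2(\theta_1,0)\delta_{\nu\lambda}$. For $\varphi\in C_c^\infty(\mathbb R^{p-1})$, put $f=\varphi(x)+\eta^2\psi_2(\theta_1,0)\Delta\varphi(x)$. On its support within the tube, $u_\nu=O(\eta)$, $w_\nu=o(\eta)$, $\zeta=o(1)$ and $A'X=o(\eta^3)$. Equation (18) thus gives

$$\mathsf Af=\eta^2\big[D\Delta\varphi-c\nabla U\cdot\nabla\varphi+o(1)\big].$$

Since $\mathsf M(\mathsf Af)=O(1/t_N)=o(\eta^2)$, every limit measure annihilates $D\Delta\varphi-c\nabla U\cdot\nabla\varphi$. By elliptic regularity it has a smooth density $\upsilon e^{-cU/D}$, with $\upsilon\ge0$ and $\nabla\cdot(e^{-cU/D}\nabla\upsilon)=0$. Testing this equation with $\chi^2/(1+\upsilon)$, for a compactly supported cutoff $\chi$, gives

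$$\int\chi^2|\nabla\log(1+\upsilon)|^2e^{-cU/D}\le4\int|\nabla\chi|^2e^{-cU/D}.$$

As $Z<\infty$, the right side tends to zero when the cutoff is dilated. So $\upsilon$ is constant.

The same argument applies at every cycle. Near $\mathcal C_\mu$, the rescaled measure is therefore asymptotic to $Z^{-1}e^{-cU/D}dx$ times the mass $\int_0^sP_\mu(s't_N)\,ds'$.

**Step 4: the flux between memories.** Fix $\mu$, and take the profile with $h_\mu=1$ and all other $h_\nu=0$. On each torus containing $\mathcal C_\mu$, with $r$ measured from that cycle, set

$$h'=-G'\vartheta_b\Big/\int_0^\ell G'\vartheta_b\,dr .$$

On the other tori set $h=0$. This profile has type $(p-1,b)$, and on the former tori it tends to $1-G/G(\ell)$. By SM 3 and Step 2,

$$\langle f_h\rangle_{t_0}\to P_\mu^0,\qquad \langle f_h\rangle_{st_N}=P_\mu(st_N)+o(1).$$

The function $\mathcal Dh$ vanishes unless $b\eta\le d\le2b\eta$. At $d=\eta y$, uniformly in $y$,

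$$t_N\,\varepsilon\,\mathcal Dh\ \longrightarrow\ \mp\frac{D}{G(\ell)}\,y^{p-2}\,b^{-1}\vartheta'(y/b),$$

with the minus sign at $\mathcal C_\mu$ and the plus sign at the other end. Integrate (27) over time, using (29), Step 3 and $\sum_\nu P_\nu\to1$. The result is

$$P_\mu(st_N)-P_\mu^0=\kappa_b\int_0^s\big[1-pP_\mu(s't_N)\big]ds'+O(b^{-1/2})+o(1),\tag{30}$$

where

$$\kappa_b=\frac{D}{G(\ell)Z}\int\chi_{12}(x)\,|x_2|^{p-2}\,b^{-1}\vartheta'(|x_2|/b)\,e^{-cU(x)/D}dx .$$

Substitute $x_\lambda=x_\lambda'/|x_2|$ for $\lambda\ge3$. The Jacobian cancels $|x_2|^{p-2}$. As $b\to\infty$, the integral over $x'$ tends to $(2\pi D/c)^{(p-2)/2}$ by dominated convergence. The two signs of $x_2$ give a factor $2$, so $\kappa_b\to\kappa$.

Letting $N\to\infty$ and then $b\to\infty$ shows that (30) holds with $\kappa$ in place of $\kappa_b$, up to a locally bounded error that tends to zero for every $s>0$. Gronwall's lemma and dominated convergence give Eq. (12). ∎
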